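# A Jump in the Smallest Selectable Coefficient for GMM with Quadratic Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case size of the smallest coefficient that can be selected consistently in GMM with $p$ parameters, $q$ moments and $n$ independent observations. The moments have degree at most two in the parameter, the Jacobian is well conditioned on a convex parameter set, $p$ grows at least as a power of $n$, and $p\le q=o(n)$.

Suppose the moments and their first derivatives are uniformly subexponential, and the second derivative has subexponential norm at most $\kappa$. The threshold has order $\sqrt{\log p/n}$ when $\kappa^2p/n$ is below a small constant, and order $\sqrt{p/n}$ when it is above a large constant. A constant factor in the sample size thus changes the threshold by a power of $n$. When $\kappa^2p/n$ grows polynomially, the larger threshold persists, up to an arbitrarily small power of $n$, for globally invertible bilinear systems.

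If the tail and curvature conditions are replaced by bounded variances and the Jacobian law of large numbers of Caner and Zhang (2014), the threshold is $\sqrt{q/n}$.

**Keywords:** GMM; Model selection; Local to zero coefficients; Minimax lower bound; Oracle property

## 1 Introduction

Penalized versions of the generalized method of moments (GMM) are used to decide which parameters belong in a structural model. Every guarantee for such a method requires the nonzero coefficients to exceed some level $\eta$. In fixed dimension the boundary is $n^{-1/2}$ (Leeb and Pötscher, 2005). In well-conditioned linear regression, a growing dimension adds only a logarithm (Wainwright, 2009).

Caner and Zhang (2014) study the adaptive elastic net for nonlinear GMM with $p=n^\alpha$ parameters and $q=n^\nu$ moments, where $0<\alpha\le\nu<1$. Caner, Han and Lee (2018) adapt it to invalid moments. Caner and Zhang allow $\eta\asymp n^{-m}$ when
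$$m<\min\Big\{\frac{1-\alpha}{\gamma},\ \frac{1-\nu}{2},\ \frac{\alpha}{2}\Big\},\tag{1}$$
where $\gamma$ is the exponent in their penalty weights. They interpret this as a tradeoff between dimension and coefficient size. However, (1) is a sufficient condition for one estimator, so it does not show that a polynomial cost must be paid.

We find the unavoidable cost for moments of degree at most two in the parameter. This class includes linear instrumental variables and the dynamic panel moments of Ahn and Schmidt (1995). With a well-conditioned Jacobian on a convex parameter set, we obtain three results.

(i) Under subexponential bounds, the worst-case threshold jumps from $\sqrt{\log p/n}$ to $\sqrt{p/n}$ as $\kappa^2p/n$ crosses a bounded interval. Here $\kappa$ bounds the second derivative. Above the jump, one coefficient is as hard to estimate as the whole vector, even with Gaussian data and bilinear moments.

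(ii) When $\kappa^2p/n$ grows polynomially, nearly the same lower bound holds for recursive systems with an explicit polynomial inverse.

(iii) If only the averaged Jacobian is controlled, as in Caner and Zhang (2014), the threshold is $\sqrt{q/n}$. No procedure can then improve the middle term of (1).

The closest lower bounds concern smooth functionals of a Gaussian mean. Building on Nemirovski (2000), Koltchinskii and Zhilova (2021) obtain the minimax error $n^{-1/2}+(p/n)^{s/2}$ over the unit ball of $C^s$. This rate has no jump, and its hard functionals are built from many small bumps, so the argument does not apply to polynomial moments. Quadratic functionals do not explain (i) either. With bounded gradient and Hessian norm $\kappa$, they have unbiased estimators with error $O(n^{-1/2}+\kappa\sqrt p/n)$. This is still $O(n^{-1/2})$ when $\kappa^2p\asymp n$. We show that solving a quadratic system at the same curvature can be harder by a factor of order $\sqrt p$.

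Upper bounds by higher-order bias correction are given by Koltchinskii and Li (2023), Lin et al. (2024) and Chang and Kuchibhotla (2026). The last paper covers analytic functionals under finite moments, with logarithmic factors in its dimension condition. To locate the jump within constants, we need a bound without those factors that tracks $\kappa$ and allows $q\gg p$. Andrews and Mikusheva (2016) use curvature to construct valid minimum distance tests. Abrupt changes of risk are known for other problems, such as sparse regression with binary coefficients (Reeves, Xu and Zadik, 2019).

Section 2 gives the model and estimators, and Section 3 the theorems. Section 4 describes the hard examples. Section 5 applies the results to the setting of Caner and Zhang, and Section 6 concludes. The proofs are in the Appendix.

## 2 Model

Write $g_i(\beta)=g(X_i,\beta)\in\mathbb R^q$ and $\bar g=n^{-1}\sum_i g_i$, with $\beta\in B\subset\mathbb R^p$. The pair $(g,B)$ is known and is called the model. The true value is $\beta_0$, and $\mathcal A=\{j:\beta_{0j}\ne0\}$. Throughout,
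$$n^{\alpha_0}\le p\le q\ \text{ for a fixed }\alpha_0>0,\qquad q/n\to0.$$

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $D$ is differentiation in the parameter, and a prime is transposition without conjugation. For a random variable, $\|Z\|_t=(E|Z|^t)^{1/t}$ and $\|Z\|_\psi=\sup_{t\ge1}\|Z\|_t/t$.

### 2.1 The Estimators

Assign each observation independently and uniformly to one of three groups $I_1,I_2,I_3$, and put $\bar g_k=(3/n)\sum_{i\in I_k}g_i$. The first estimator is
$$\tilde\beta\in\arg\max_{\beta\in B}\min_{b\in B}\Lambda(\beta,b),\qquad 
\Lambda(\beta,b)=\{\bar g_1(b)-\bar g_1(\beta)\}'\{\bar g_2(b)+\bar g_2(\beta)\}.$$
It combines estimation by pairwise tests (Birgé, 1983) with split-sample instruments (Angrist and Krueger, 1995).

The second estimator corrects the bias of $\tilde\beta$. Draw independent weights $w_i=2\exp(\sqrt{-1}\,\vartheta_i)$, where $\vartheta_i$ has density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi]$. Then
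$$Ew_i=1,\qquad Ew_i^k=0\quad(k\ge2).\tag{2}$$
Imaginary noise is a known way to cancel bias under Gaussian measurement error (Stefanski and Cook, 1995). The weights serve the same purpose without a known error distribution.

Let $A$ be the Moore–Penrose inverse of $D\bar g_1(\tilde\beta)$, and define
$$S(u)=\frac3n\sum_{i\in I_3}w_iAg_i(\tilde\beta+u),\qquad u\in\mathbb C^p.$$
Let $r=c_0/\kappa$, where $\kappa$ is given in Assumption 4 and $c_0\le1$ is a small constant. Give maps $f:\mathbb C^p\to\mathbb C^p$ of degree at most two the norm
$$\|f\|_*=\|f(0)\|/r+\|Df(0)\|+r\|D^2f\|.$$
If $\|f-\mathrm{id}\|_*<1/2$, then $u\mapsto u-f(u)$ maps the ball $\|u\|\le r$ into itself with Lipschitz constant at most $1/2$. So $f$ has exactly one zero $F(f)$ in that ball. For other $f$, set $F(f)=0$. The second estimator is
$$\hat\beta=\tilde\beta+\operatorname{Re}F(S).$$

**Assumptions.** Fix $K$, at least a sufficiently large absolute constant, and a sequence $\kappa\ge1$. Both are known. The conditions hold for all $i$, all $\beta\in B$ and all unit vectors $a,u,v$.

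1. The $X_i$ are independent, $\beta_0\in B$, and $Eg_i(\beta_0)=0$. The set $B\subset[-2,2]^p$ is compact and convex. Each coordinate of $g(x,\cdot)$ is a polynomial of degree at most two.
2. The singular values of $G(\beta)=n^{-1}\sum_iEDg_i(\beta)$ lie in $[1/K,K]$.
3. $\|a'g_i(\beta_0)\|_\psi\le K$ and $\|a'Dg_i(\beta)u\|_\psi\le K$.
4. $\|a'D^2g_i[u,v]\|_\psi\le\kappa$.

In Theorem 4, Assumptions 3 and 4 are replaced by the following condition.

3′. In Frobenius norm, $\sup_{\beta\in B}\|D\bar g(\beta)-G(\beta)\|_F\to0$ in probability. The eigenvalues of $\Omega=n^{-1}\sum_iEg_i(\beta_0)g_i(\beta_0)'$ lie in $[1/K,K]$.

Every map $f$ of degree at most two satisfies
$$f(b)-f(\beta)=Df\Big(\frac{b+\beta}2\Big)(b-\beta).\tag{3}$$
Assumptions 1 and 2 therefore give $\|E\bar g(\beta)\|\ge\|\beta-\beta_0\|/K$ on all of $B$. Every model considered here is strongly identified.

Assumption 3 bounds each observation's expected Jacobian as well as its noise. Assumption 3′ restricts only the average, and its first part is the law of large numbers in Assumption 1 of Caner and Zhang. Neither of the two implies the other.

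A natural scale for the curvature is $\kappa=\sqrt q$. For nonrandom second derivatives, it says that each directional second derivative has mean square at most one across the $q$ moments.

The selection risk is
$$R_n(\eta)=\sup_{(g,B)}\ \inf_{\hat{\mathcal A}}\ \sup_P\ P(\hat{\mathcal A}\ne\mathcal A).$$
Here $P$ ranges over distributions satisfying Assumptions 1–4 with $|\beta_{0j}|\ge\eta$ for all $j\in\mathcal A$. Selectors may be randomized. Constants $c,C>0$ depend only on $K$ unless stated otherwise, and $n$ is taken sufficiently large.

## 3 Asymptotics

**Theorem 1.** *There are $c,C>0$ with the following property. Put*
$$\eta_n^*=\begin{cases}\sqrt{\log p/n}&\text{if }\kappa^2p\le cn,\\[2pt] \sqrt{p/n}&\text{if }\kappa^2p\ge1200\,n.\end{cases}$$
*In either case, $R_n(C\eta_n^*)\to0$ and $\liminf R_n(\eta_n^*/9)\ge1/2$.*

**Remark.** For $\kappa=\sqrt q$, the jump occurs at $pq\asymp n$. With $p=q\asymp\sqrt n$, it goes from $n^{-1/2}\sqrt{\log n}$ to $n^{-1/4}$.

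The upper bounds come from thresholding the two estimators.

**Theorem 2.** *The following hold uniformly over models and distributions.*

*(i) Under Assumptions 1–3, $\|\tilde\beta-\beta_0\|\le C\sqrt{p/n}$ with probability tending to one.*

*(ii) Under Assumptions 1–4, if $\kappa^2p\le cn$, then $\max_j|\hat\beta_j-\beta_{0j}|\le C\sqrt{\log p/n}$ with probability tending to one. Each single coordinate has error $O_P(n^{-1/2})$.*

For the lower bounds we use *Gaussian minimum distance models*. In these, the $X_i$ are i.i.d. $N(\mu(\beta_0),I_q)$ and $g_i(\beta)=X_i-\mu(\beta)$, with $\mu$ known.

A sequence of such models *hides a coefficient of size $\eta$* if there are two priors on the interior of $B$ such that:

- the last coefficient is $0$ under one prior and $\eta$ under the other;
- all other coefficients lie in $[1/2,3/2]$ under both;
- the total variation distance between the two induced laws of the sample tends to zero.

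Every selector then fails with probability at least $1/2-o(1)$ at some parameter value. Likewise, every estimator of the last coefficient has error at least $\eta/2$ with that probability at some parameter value.

**Theorem 3.** *(i) If $\kappa^2p\ge1200n$, some sequence of Gaussian minimum distance models satisfying Assumptions 1–4 hides a coefficient of size at least $\frac19\sqrt{p/n}$.*

*(ii) Fix $\epsilon>0$. If $\kappa^2p\ge n^{1+\epsilon}$, some such sequence hides a coefficient of size at least $n^{-\epsilon}\sqrt{p/n}$ and has these further properties:*

- *$B$ is a Euclidean ball;*
- *$\mu$ has a polynomial left inverse on all of $\mathbb R^p$;*
- *$\sup_{\beta\in B}\|D\mu(\beta)-H\|\to0$ for a known matrix $H$ with orthonormal columns.*

**Remarks.** 1. The jump occurs within a single model. The model in (i) satisfies Assumption 4 with $\kappa^2=1200n/p$. By Theorem 2(ii), a constant multiple of $n$ observations from that same model determines every coefficient to order $\sqrt{\log p/n}$.

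2. Only one coefficient is in doubt. The loss comes from the $p-1$ coefficients known to be nonzero, so it does not conflict with results that assume strong sparsity.

3. The sets $B$ in Theorem 3 shrink with $n$, and some thinness is unavoidable. Assumption 2 on a ball of radius $\rho$ forces $\|D^2\mu\|\le K/\rho$, so Theorem 2(ii) applies once $\rho\ge C\sqrt{p/n}$. Enlarging $B$ to $[-2,2]^p$ preserves the lower bounds, but the singular value bounds are then guaranteed only near the true values.

**Theorem 4.** *Consider sequences of models and distributions satisfying Assumptions 1, 2 and 3′, with $|\beta_{0j}|\ge\eta>0$ for all $j\in\mathcal A$.*

*(i) If $n\eta^2/q\to\infty$, then thresholding a minimizer of $\|\bar g\|$ over $B$ at $\eta/2$ selects $\mathcal A$ with probability tending to one.*

*(ii) If $n\eta^2/q\to0$, there is a sequence of models in which every selector fails with probability at least $1/2-o(1)$ along some such sequence of distributions. When $q\ge2p$, the moments can be linear in $\beta$, with Gaussian observations that are not identically distributed.*

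**Remark.** Part (i) is the usual GMM rate argument, as in equation (25) of Caner and Zhang. Part (ii) shows that it cannot be improved. Mikusheva and Sun (2022) prove an impossibility result for many weak instruments, whereas here $G'\Omega^{-1}G$ stays bounded away from zero.

## 4 Examples

The first two examples share a scaling. Take a quadratic map $\Phi:\mathbb R^p\to\mathbb R^p$, a compact convex set $V$, a number $\delta>0$, and a $q\times p$ matrix $H$ with orthonormal columns. Define
$$\beta^*=(1,\dots,1,\eta/2)',\qquad B=\beta^*+\delta V,\qquad \mu(\beta^*+\delta v)=\delta H\Phi(v).\tag{4}$$
Then $D\mu=HD\Phi$ and $\|D^2\mu\|=\|D^2\Phi\|/\delta$. A sufficient statistic is
$$\sqrt nH'\bar X\sim N\big(\sqrt n\,\delta\,\Phi(v),\,I_p\big).$$
If a construction uses fewer than $p$ coordinates, $\Phi$ acts as the identity on the others, and the priors set them to zero. The scalar $\tau$ below is always the last coordinate.

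**Example 1.** For $x,y\in\mathbb R^d$ and $\tau\in\mathbb R$, let
$$\Phi(x,y,\tau)=(x+\tau y,\ \ y-\tau x,\ \ \tau-x'y).$$
For each unit vector $z$,
$$\Phi(z,z,1)=\Phi(z,-z,-1)=(2z,0,0).\tag{5}$$
We attach $\tau=1$ to one large random set of vectors $z$, and $\tau=-1$ to another. The sets are far enough apart that $D\Phi$ is well conditioned on the whole convex hull. Yet they generate almost the same distribution after noise is added, by soft covering (Wyner, 1975).

If $H$ consists of columns of the discrete cosine matrix, its entries are at most $\sqrt{2/q}$ in absolute value. Every second partial derivative of every moment is then bounded by $\sqrt{2/q}/\delta$. For the $\delta$ used in the proof, this is below one when $pq\ge1200n$.

**Example 2.** In Example 1, the set $B$ excludes other solutions of the moment equations. This example has no other solutions.

Let $T$ be a linear map from $\mathbb R^d$ to $d\times a_0d$ matrices, with $a_0$ an absolute integer, such that
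$$\text{all singular values of }T(z)\text{ lie in }[1/2,2]\text{ whenever }\|z\|=1.\tag{6}$$
The variables are $x_1,\dots,x_L,y\in\mathbb R^d$, $\theta_2,\dots,\theta_L\in\mathbb R^{a_0d}$ and $\tau\in\mathbb R$. Let
$$\Phi=\Big(x_1,\ (\theta_k)_{k=2}^L,\ y,\ \big(x_k-T(x_{k-1})\theta_k\big)_{k=2}^L,\ \tau-x_L'y\Big).$$
Forward substitution inverts this map. The sign of $\tau$ depends on the entire chain, and each link loses a polynomial factor of the information about it.

**Example 3.** Let $k=q-p+1$. Observe $x_i,y_i\in\mathbb R^k$ satisfying
$$y_i=\beta_{0p}x_i+e_i,\qquad x_i=\pi_i+\rho_0e_i.$$
The $e_i$ are i.i.d. $N(0,I_k)$, and the vectors $\pi_i$ and scalar $\rho_0$ are fixed and unknown. Also observe independent $z_i\sim N((\beta_{01},\dots,\beta_{0,p-1})',I)$. The moments are
$$g_i(\beta)=\big(z_i-(\beta_1,\dots,\beta_{p-1})',\ \ y_i-\beta_px_i\big).$$
We take the $\pi_i$ to be large, with an average of norm about one. Assumption 3′ permits this, while Assumption 3 does not.

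## 5 Application

Let $p=n^\alpha$, $q=n^\nu$ and $\eta=n^{-m}$. For moments of degree at most two, selection is possible when $m<m^*$ and impossible in the worst case when $m>m^*$, with $m^*$ as follows.

| Conditions | $m^*$ | At $\alpha=1/3,\ \nu=2/3$ |
|---|---|---|
| Assumptions 1, 2, 3′ | $(1-\nu)/2$ | $1/6$ |
| Assumptions 1–4, $\kappa^2p\ge1200n$ | $(1-\alpha)/2$ | $1/3$ |
| Assumptions 1–4, $\kappa^2p\le cn$ | $1/2$ | $1/2$ |

For these values of $\alpha$ and $\nu$, Caner and Zhang obtain $m<2/15$ with $\gamma=5$. The first row shows that their Assumption 5(iii), $n^{1-\nu}\eta^2\to\infty$, has the best possible order. The other two terms in (1) are unnecessary for selection in our class.

Theorem 3 also limits the oracle property. Fix any $0<\alpha\le\nu<1$. Take the model of Theorem 3(i) with $\kappa^2=1200n/p$, and move $\beta^*$ to $n^{-m}(1,\dots,1)'$ for some $m>0$ satisfying (1). All coefficients are now nonzero and of order $n^{-m}$.

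This model meets Caner and Zhang's conditions on the data. The Jacobian is nonrandom and well conditioned, and the weight matrix can be $\Omega^{-1}=I_q$. Their Lyapunov condition with $l=2$ reduces to $3q/n\to0$.

Nevertheless, for every estimator there is a sequence of true values along which the error in the last coefficient is at least $\frac1{18}\sqrt{p/n}$ with probability at least $1/2-o(1)$. This holds even though the support is known. Root-$n$ normality of individual coefficients therefore needs a restriction beyond those conditions, whatever estimator is used.

## 6 Conclusion

For well-conditioned quadratic moments with subexponential bounds, the worst-case cost of dimension in selection is $\sqrt{\log p}$ below $\kappa^2p\asymp n$ and $\sqrt p$ above it. When only the averaged Jacobian and the variances are controlled, the cost is $\sqrt q$.

The lower bounds extend to every larger class of models. The upper bounds are proved only for degree at most two, and we make no claim that $\tilde\beta$ can be computed efficiently. We do not determine the behavior inside the bounded critical interval.

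## Appendix

Put $\ell(t)=\sqrt{t/n}+t/n$. Bernstein's inequality says that independent variables with $\|\xi_i\|_\psi\le\sigma$ satisfy
$$P\Big(\Big|n^{-1}\sum_i(\xi_i-E\xi_i)\Big|>C\sigma\ell(t)\Big)\le2e^{-t}.\tag{7}$$

Consider a multilinear form of order at most three on normed spaces of real dimension at most $k$. Its norm is at most twice its maximum over $1/6$-nets of the unit balls, and each net needs at most $13^k$ points. Hence, for $t\ge k$, (7) also holds for the norm of a centered average of independent forms whose values on the unit balls have $\psi$-norm at most $\sigma$. Passing to complex arguments changes only constants.

### Proof of Theorem 1

The upper bounds follow from Theorem 2 by thresholding $\hat\beta$ or $\tilde\beta$ at $C\eta_n^*/2$, with $C$ large. The second lower bound is Theorem 3(i).

For the first lower bound, take $\mu(\beta)=H\beta$ and $B=[-2,2]^p$. Let $\beta_0$ be $\eta$ times one of the $p$ coordinate vectors. The pairwise Kullback–Leibler (KL) divergences equal $n\eta^2$. By Fano's inequality, the error probability is at least $1-(n\eta^2+\log2)/\log p$. Take $\eta=\eta_n^*/9$. Q.E.D.

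### Proof of Theorem 2(i)

Let $J_i(\beta)$ be either $3\cdot1\{i\in I_k\}Dg_i(\beta)$ or $3\cdot1\{i\in I_k\}EDg_i(\beta)$. These are independent affine functions of $\beta$, and their average has mean $G$.

Give the span of $B-B$ the norm whose unit ball is $B-B$. At a point $b_1-b_2$ of this ball, the linear part of $J_i$ equals $J_i(b_1)-J_i(b_2)$, which Assumption 3 controls. Apply the multilinear version of (7), with $t=q$, to this linear part and to $J_i(\beta_0)$. Writing $G_3=(3/n)\sum_{i\in I_3}EDg_i$, we obtain with probability tending to one
$$\sup_B\big(\|D\bar g_1-G\|+\|D\bar g_2-G\|+\|G_3-G\|\big)\le C\sqrt{q/n}.\tag{8}$$
On this event, (3) gives
$$\Lambda(\beta_0,b)\ge\frac{\|b-\beta_0\|^2}{2K^2}+2U(b),\qquad U(b)=\{\bar g_1(b)-\bar g_1(\beta_0)\}'\bar g_2(\beta_0).$$

Condition on the group labels and the first group, on the event $\sup_B\|D\bar g_1\|\le2K$. The vector $\bar g_2(\beta_0)$ still has mean zero. By (7),
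$$|U(b_1)-U(b_2)|\le C\|b_1-b_2\|\ell(t)$$
with probability at least $1-2e^{-t}$.

The set $B\cap\{\|b-\beta_0\|\le\rho\}$ has $2^{-k}\rho$-nets of size at most $(3\cdot2^k)^p$. Chain along these nets, using the increment bound with $Ckt$ in place of $t$ at level $k$. For $t\ge p$, the supremum of $|U|$ over this set is then at most $C\rho\ell(t)$, with probability at least $1-Ce^{-t}$.

Take $\rho=2^j\sqrt{p/n}$ and $t=(j+1)p$ for all $j\ge0$. With probability tending to one, $|U|\le C(j+1)2^jp/n$ on the $j$th set for every $j$. Since $(j+1)2^j=o(4^j)$, it follows that
$$\Lambda(\beta_0,b)\ge\frac{\|b-\beta_0\|^2}{4K^2}-\frac{Cp}n\qquad\text{for all }b\in B.\tag{9}$$
By antisymmetry of $\Lambda$ and the definition of $\tilde\beta$,
$$-\Lambda(\beta_0,\tilde\beta)=\Lambda(\tilde\beta,\beta_0)\ge\min_b\Lambda(\beta_0,b)\ge-Cp/n.$$
Now use (9) at $b=\tilde\beta$. Q.E.D.

### Proof of Theorem 2(ii)

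Condition on the labels and the first two groups, on the event that (8) and part (i) hold. Then $\|A\|\le2K$. Define
$$h_i(u)=3\cdot1\{i\in I_3\}Ag_i(\tilde\beta+u),\qquad h=ES,\qquad S_i=S-w_ih_i/n,$$
$$u_0=\beta_0-\tilde\beta,\qquad \varepsilon=\sqrt{p/n}\,/r.$$

*Step 1: localization.* By (3), (8) and Assumption 4,
$$\|h-\mathrm{id}\|_*\le C\varepsilon+Cc_0+o(1),\qquad\|u_0\|\le C\varepsilon r,$$
with $C$ independent of $c_0$. Choose $c_0$ small, and then choose $c$ small, so that $\|h-\mathrm{id}\|_*\le1/8$ and $\|u_0\|\le r$. Since $Eh_i(u_0)=0$ for each $i$, we have $F(h)=u_0$.

Expand $g_i$ about $\beta_0$, and use $r\le1$ and $r\kappa\le1$. For complex unit vectors $a,v,\tilde v$ and $\|u\|\le r$, this gives
$$\|a'h_i(u)\|_\psi+\|a'Dh_i(u)v\|_\psi+r\|a'D^2h_i[v,\tilde v]\|_\psi\le C.\tag{10}$$
So $P(\|S-h\|_*>C\ell(t)/r)\le Ce^{-t}$ for $t\ge2p$. The same bound holds for $S_i$, because $\|ES_i-h\|_*\le C/(rn)$.

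Integrating the tails bounds both $L^p$ norms by $C\varepsilon$. After reducing $c$,
$$E(8\|S-h\|_*)^p\le e^{-p},\qquad E(8\|S_i-h\|_*)^p\le e^{-p}.\tag{11}$$

*Step 2: bias.* On $\{\|f-\mathrm{id}\|_*<1/2\}$, the map $F$ is a uniform limit of fixed point iterates, which are polynomials in the coefficients of $f$. So $F$ is holomorphic there.

Let $F_k$ be its Taylor term of degree $k$ at $h$, with $F_0=u_0$. Cauchy's estimate gives $\|F_k(\Xi)\|\le r(4\|\Xi\|_*)^k$. Consequently, for every $\Xi$,
$$\Big\|F(h+\Xi)-\sum_{k<p}F_k(\Xi)\Big\|\le3r(8\|\Xi\|_*)^p.\tag{12}$$
If $\|\Xi\|_*\le1/8$, this follows by summing the tail of the series. Otherwise, use $\|F\|\le r$ and $(4\|\Xi\|_*)^k\le2^{-k}(8\|\Xi\|_*)^p$ for $k<p$.

Put $\bar S=n^{-1}\sum_iw_iEh_i$. Every polynomial in the coefficients of $S$ has the same expectation when $S$ is replaced by $\bar S$. To see this, expand a monomial over observations. Terms with a repeated index vanish by (2), and the other terms factor by independence. Thus
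$$EF_k(S-h)=EF_k(\bar S-h).$$

Now $(\bar S-h)(u_0)=0$, so $F(h+z(\bar S-h))=u_0$ for all small complex $z$. Hence $F_k(\bar S-h)=0$ for every $k\ge1$. By (11) and (12),
$$\|EF(S)-u_0\|\le3e^{-p}.\tag{13}$$

*Step 3: the effect of one observation.* Fix a coordinate vector $a$. Put
$$Z=a'F(S),\qquad u_i=F(S_i),\qquad Z_i=a'u_i,\qquad\Delta=F(S)-u_i.$$
Let $\mathcal G_i$ be the event that $S$ and $S_i$ are both within $1/4$ of $h$ in $\|\cdot\|_*$. By (11), $P(\mathcal G_i^c)\le2e^{-p}$.

On $\mathcal G_i$, the contraction property gives $\|\Delta\|\le2\|S(u_i)\|=4\|h_i(u_i)\|/n$. Also $\|D^2S\|\le1/r$, and $b_i'=a'DS_i(u_i)^{-1}$ has norm at most two. Since $S$ is quadratic,
$$0=S(u_i+\Delta)=\frac{w_i}nh_i(u_i)+DS_i(u_i)\Delta+\frac{w_i}nDh_i(u_i)\Delta+\frac12D^2S[\Delta,\Delta].$$
Multiplying by $b_i'$ yields $|Z-Z_i|\le\Gamma_i$, where
$$\Gamma_i=\frac Cn|b_i'h_i(u_i)|+\frac C{n^2}\|b_i'Dh_i(u_i)\|\,\|h_i(u_i)\|+\frac C{rn^2}\|h_i(u_i)\|^2.$$
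Use this formula whenever $\|S_i-h\|_*\le1/4$, and set $\Gamma_i=0$ otherwise. Then, on the whole sample space,
$$|Z-Z_i|\le\Gamma_i+2\cdot1_{\mathcal G_i^c}.$$

Given all pairs $(X_j,w_j)$ with $j\ne i$, the vectors $u_i$ and $b_i$ are fixed. By (10), each Euclidean norm in $\Gamma_i$ has conditional $L^{2t}$ norm at most $Ct\sqrt p$. Also $p/(rn)=\varepsilon\sqrt{p/n}\le1$. So the conditional $L^t$ norm of $\Gamma_i$ is at most $Ct^2/n$.

*Step 4: concentration.* Let $\mathcal F_i$ be generated by the first $i$ pairs, and let $M_i=E[Z|\mathcal F_i]-E[Z|\mathcal F_{i-1}]$. Put $s^2=\sum_iE[|M_i|^2|\mathcal F_{i-1}]$. The martingale Rosenthal inequality (Pinelis, 1994, Theorem 4.1) states that, for $t\ge2$,
$$\|Z-EZ\|_t\le C\big(\sqrt t\,\|s\|_t+t\,\|\max_i|M_i|\|_t\big).$$

Replacing $Z$ by $Z-Z_i$ leaves $M_i$ unchanged. Step 3 therefore gives
$$E[|M_i|^2|\mathcal F_{i-1}]\le C/n^2+8P(\mathcal G_i^c|\mathcal F_{i-1}),\qquad\|M_i\|_t\le Ct^2/n+Ce^{-p/t}.$$
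Take $t=2\log p$. Since $p\ge n^{\alpha_0}$, the quantity $e^{-p/t}$ is smaller than every power of $1/n$. Hence
$$\|s\|_t\le C/\sqrt n,\qquad\|\max_i|M_i|\|_t\le Ct^2n^{1/t-1}.$$
It follows that $\|Z-EZ\|_t\le C\sqrt{t/n}$.

By Markov's inequality, $|Z-EZ|\le C\sqrt{\log p/n}$ except with probability $p^{-2}$. A union bound and (13) prove the first claim. The second follows from (13) and $E|Z-EZ|^2=Es^2\le C/n$. Q.E.D.

### Proof of Theorem 3(i)

Use Example 1 with
$$d=\lfloor(p-1)/2\rfloor\ge p/3,\qquad\delta=\tfrac1{10}\sqrt{d/n},\qquad\eta=2\delta\ge\tfrac19\sqrt{p/n}.$$
Cauchy–Schwarz gives $\|D^2\Phi\|\le2$. So $\|D^2\mu\|\le20\sqrt{3n/p}\le\kappa$.

*Step 1: the priors.* Draw two independent lists $\mathcal C_+$ and $\mathcal C_-$, each containing $N=\lceil e^{d/20}\rceil$ independent uniform points of $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality,
$$z_+'z_-\le1/2\qquad\text{for all }z_+\in\mathcal C_+,\ z_-\in\mathcal C_-\tag{14}$$
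except with probability $N^2e^{-d/8}\to0$.

The two priors are uniform on the points $(z,z,1)$, $z\in\mathcal C_+$, and on the points $(z,-z,-1)$, $z\in\mathcal C_-$. Under (4), their last coefficients are $\eta$ and $0$.

By (5), the informative part of the sufficient statistic has law $N(\sqrt d\,z/5,I_d)$. Let $\mathcal L_z$ be its likelihood ratio against $N(0,I_d)$, and let $E_0$ denote expectation under the latter law. Then $E_0\mathcal L_z^2=e^{d/25}$.

Let $\bar{\mathcal L}_\pm$ be the averages of $\mathcal L_z$ over the two lists. The lists are independent with the same distribution, so
$$E_{\mathcal C}E_0(\bar{\mathcal L}_+-\bar{\mathcal L}_-)^2\le2e^{d/25}/N\le2e^{-d/100}.$$
By Markov's inequality and Cauchy–Schwarz, we can fix lists that satisfy (14) and for which the total variation distance tends to zero.

*Step 2: the Jacobian.* A point in the convex hull of the two supports has the form
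$$x=ta+(1-t)b,\qquad y=ta-(1-t)b,\qquad\tau=2t-1,$$
where $t\in[0,1]$, $\|a\|,\|b\|\le1$ and, by (14), $a'b\le1/2$. The Jacobian is
$$D\Phi=\begin{pmatrix}I&\tau I&y\\-\tau I&I&-x\\-y'&-x'&1\end{pmatrix}.$$
Its leading $2d\times2d$ block is $\sqrt{1+\tau^2}$ times an orthogonal matrix. The Schur complement of that block is
$$1+\frac{\|y\|^2-\|x\|^2+2\tau x'y}{1+\tau^2}.$$
We have $\|x\|^2-\|y\|^2=4t(1-t)a'b\le1/2$. Since $x'y=t^2\|a\|^2-(1-t)^2\|b\|^2$, we also have
$$2\tau x'y\ge-\tfrac12|\tau|(1-|\tau|)^2\ge-\tfrac2{27}.$$
The Schur complement is therefore at least $23/54$. Since $\|x\|,\|y\|\le1$, block inversion bounds $\|D\Phi\|$ and $\|(D\Phi)^{-1}\|$ by absolute constants.

Because $\|D^2\Phi\|\le2$, such bounds persist on a closed neighborhood $V$ of the hull with a small absolute radius. This set is convex and contains both supports in its interior.

Finally, $\delta\to0$, so $B\subset[-2,2]^p$ and the first $p-1$ coefficients lie in $[1/2,3/2]$. Assumptions 1–4 all hold. Q.E.D.

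### Proof of Theorem 3(ii)

Fix an integer $L$ with $\epsilon(L-1)>1$. Constants in this proof may depend on $L$.

*Step 1: the map $T$.* Give $T$ independent $N(0,1/(a_0d))$ coefficients. For fixed unit vectors $z,w$, the norm $\|T(z)'w\|$ lies in $[3/4,5/4]$ except with probability $2e^{-c_1a_0d}$, where $c_1$ is absolute.

Take $1/20$-nets for $z$ and $w$, which give at most $41^{2d}$ pairs. For a large absolute $a_0$, some $T$ satisfies the bound at every pair. The supremum over all unit pairs is then at most $25/18$, and the infimum is at least $3/4-25/180>1/2$. This proves (6).

*Step 2: the model and priors.* Use Example 2 with
$$d=\Big\lfloor\frac{p-1}{(a_0+2)L}\Big\rfloor,\qquad\delta=2n^{-\epsilon/2}\sqrt{p/n},\qquad V=\{\|v\|\le1/\log n\}.$$
The bilinear terms of $\Phi$ use disjoint pairs of blocks, so Cauchy–Schwarz gives $\|D^2\Phi\|\le2$. Thus $\|D^2\mu\|\le\kappa$ and $\sup_V\|D\Phi-I\|\le2/\log n$. Forward substitution gives the polynomial inverse. The assumptions and the three further properties follow.

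For unit vectors $z,w$, define
$$f(z,w)=T(z)'\{T(z)T(z)'\}^{-1}w.$$
Then $T(z)f(z,w)=w$ and $f(-z,-w)=f(z,w)$. By (6), $f$ and its first two derivatives along unit speed geodesics of the product of spheres are bounded by absolute constants. In particular, $f$ is Lipschitz with an absolute constant.

Let $\zeta=(\log n)^{-2}$, and let $z_1,\dots,z_L$ be independent and uniform on the unit sphere of $\mathbb R^d$. For a sign $s=\pm1$, define a prior by
$$x_k=\zeta^kz_k,\qquad\theta_k=\zeta f(z_{k-1},z_k),\qquad y=s\zeta z_L,\qquad\tau=s\zeta^{L+1}.$$
These points have norm at most $C\zeta$, so they are interior to $V$. In (4), take $\eta=2\delta\zeta^{L+1}$, which exceeds $n^{-\epsilon}\sqrt{p/n}$.

All the bilinear components of $\Phi$ vanish under both priors. Put $\lambda=n\delta^2\zeta^2$, so that $\lambda/d\le Cn^{-\epsilon}$. The experiment reduces to
$$Y_1=\sqrt\lambda z_1+\xi_1,\qquad Y_k=\sqrt\lambda f(z_{k-1},z_k)+\xi_k\ \ (2\le k\le L),\qquad Y_{L+1}=s\sqrt\lambda z_L+\xi_{L+1},$$
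with independent standard normal vectors $\xi_k$.

Let $Q_k$ be the conditional law of $z_k$ given $Y_1,\dots,Y_k$, and let $\check Q_k$ be its reflection through zero. Put
$$\omega_k=EW_2^2(Q_k,\check Q_k)\le4,$$
where $W_2$ is the Wasserstein distance for Euclidean cost. We show that $\omega_k$ contracts. Couplings are used for a related information loss along chains of channels by Polyanskiy and Wu (2016).

*Step 3: from transport to divergence.* Condition on $Y_1,\dots,Y_{k-1}$. Then $z_{k-1}\sim Q_{k-1}$, and $z_k$ is independent and uniform.

By the symmetry of $f$, replacing $Q_{k-1}$ with $\check Q_{k-1}$ changes the law of $(z_k,Y_k)$ into the law of $(-z_k,Y_k)$. These two laws have the same $Y_k$ marginal. Their KL divergence is therefore the conditional mean of $\mathrm{KL}(Q_k\|\check Q_k)$.

Couple $z\sim Q_{k-1}$ and $\check z\sim\check Q_{k-1}$ optimally. By joint convexity of KL, the same divergence is at most $(\lambda/2)E\|f(z,z_k)-f(\check z,z_k)\|^2$. Averaging over the earlier observations gives
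$$E\,\mathrm{KL}(Q_k\|\check Q_k)\le C\lambda\omega_{k-1}.\tag{15}$$

*Step 4: from divergence to transport.* We use the following consequence of Bakry and Émery (1985) and Otto and Villani (2000). Suppose $Q$ has a smooth density proportional to $e^{-\mathcal U}$ on a compact connected Riemannian manifold, and $\mathrm{Ric}+\mathrm{Hess}\,\mathcal U\ge\rho>0$. Then
$$W_2^2(P,Q)\le(2/\rho)\,\mathrm{KL}(P\|Q)$$
for every probability law $P$, with geodesic cost.

The joint posterior of $(z_1,\dots,z_k)$ lives on a product of spheres with Ricci curvature $d-2$. Its potential is
$$\mathcal U=\tfrac12\|Y_1-\sqrt\lambda z_1\|^2+\tfrac12\sum_{j=2}^k\|Y_j-\sqrt\lambda f(z_{j-1},z_j)\|^2.$$
Except with probability $Le^{-d}$, we have $\|Y_j\|\le C\sqrt d$ for all $j\le k$. On that event, differentiating twice along a geodesic gives
$$\mathrm{Hess}\,\mathcal U\ge-C(\lambda+\sqrt{\lambda d})=-o(d).$$
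So the transport inequality holds with $\rho=d/2$.

The inequality passes to the marginal $Q_k$. Indeed, any law of $z_k$ can be extended by the posterior conditional law of the other variables, without changing the KL divergence. Euclidean distance is at most geodesic distance, and $\mathrm{KL}(\check Q_k\|Q_k)=\mathrm{KL}(Q_k\|\check Q_k)$ by reflection. Together with (15), this yields
$$\omega_k\le(C\lambda/d)\,\omega_{k-1}+4Le^{-d}.$$
Hence $\omega_L\le Cn^{-\epsilon(L-1)}+Ce^{-d}$.

*Step 5: the two hypotheses.* The law of $(Y_1,\dots,Y_L)$ does not depend on $s$. Given these variables, $Y_{L+1}$ is a Gaussian mixture over $Q_L$ or over $\check Q_L$, according to the sign.

Coupling once more bounds the KL divergence between the two experiments by $\lambda\omega_L/2$. This tends to zero, because $\lambda\le n$ and $\epsilon(L-1)>1$. Pinsker's inequality completes the proof. Q.E.D.

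### Proof of Theorem 4

(i) Let $\check\beta$ minimize $\|\bar g\|$ over $B$. By (3) and Assumptions 2 and 3′, with probability tending to one,
$$\|\check\beta-\beta_0\|\le2K\|\bar g(\check\beta)-\bar g(\beta_0)\|\le4K\|\bar g(\beta_0)\|.$$
Since $E\|\bar g(\beta_0)\|^2\le Kq/n$, the error is $o_P(\eta)$.

(ii) For those $n$ with $q<2p$, use Theorem 3(i) with $\kappa^2=1200n/p$. That model satisfies Assumption 3′, and its hidden coefficient eventually exceeds $\eta$.

For $q\ge2p$, use Example 3 with $B=[-2,2]^p$ and the first $p-1$ coefficients equal to one. Put $\sigma^2=n/k$. Since $k\ge q/2$, we have $\eta\sigma\to0$. Let $\rho$ be the smaller root of
$$\eta(\sigma^2+\rho^2)=2\rho.$$
Then $0<\rho\le\eta\sigma^2$, so $\rho/\sigma\to0$.

Compare $(\beta_{0p},\rho_0)=(0,\rho)$ with $(\beta_{0p},\rho_0)=(\eta,-\rho)$. Under both, give the $\pi_i$ independent $N(0,\sigma^2I_k)$ priors. The pairs $(x_{ij},y_{ij})$ are then i.i.d. centered Gaussian. Under both hypotheses,
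$$\operatorname{Var}x_{ij}=\sigma^2+\rho^2,\qquad\operatorname{Cov}(x_{ij},y_{ij})=\beta_{0p}(\sigma^2+\rho^2)+\rho_0=\rho,$$
$$\operatorname{Var}y_{ij}=\beta_{0p}^2(\sigma^2+\rho^2)+2\beta_{0p}\rho_0+1=1.$$
The two mixtures are therefore identical. This is the Gaussian nonidentification of Reiersøl (1950).

It remains to check the assumptions for fixed $\pi_1,\dots,\pi_n$. We have $Eg_i(\beta_0)=0$, $\Omega=I_q$, and
$$E\sup_B\|D\bar g-G\|_F^2=\rho^2E\|\bar e\|^2=\rho^2/\sigma^2\to0.$$
The singular values of $G$ are $1$ and $\|\bar\pi\|$. Under the prior, $\|\bar\pi\|^2\sim\chi_k^2/k$, which tends to one in probability.

Conditioning both priors on $\|\bar\pi\|\in[1/2,2]$ enforces Assumption 2 and changes each mixture by $o(1)$ in total variation. The two hypotheses have different sets $\mathcal A$, so the claim follows. Q.E.D.
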